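# Limits of Diversity in Minority Games: A Sharp Threshold for Perfectly Efficient de Bruijn Attractors

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far initial preferences can reduce the fluctuations of the Minority Game with step payoff, memory $m$ and two random strategies per agent, when the preferences may depend on the strategies. For attractors that follow a de Bruijn cycle, we find a sharp threshold at $N=m2^{m-1}$ agents as $m\to\infty$. Above it, with high probability, suitable preferences give a winning margin of one agent at every step, with no transient. Below it, provided $N\ge m^2$, with high probability all such attractors have diverging variance, whatever the preferences. With random signals in place of the history, and $N\gg2^m$, a permanent margin of one has its threshold at $N=2^{2^m}m\ln2$. For fixed $m\ge2$ and large $N$, two fickle agents can sustain any de Bruijn cycle, and one cannot.

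## I. INTRODUCTION

Selfish agents that share a limited resource tend to react to the same information at the same time, and the resulting fluctuations waste the resource. In the Minority Game [1], the waste is measured by the variance $\sigma^2$ of the number of agents making a given decision. When both decisions win equally often, its least possible value is $1/4$. This value is attained when the two sides always differ by one agent.

It has long been known that biased initial scores reduce the variance [2–4]. Wong, Lim and Gao [5] studied random biases systematically. They described attractors that follow de Bruijn cycles, and found that increasing the diversity lowers the variance but slows the convergence. For memory $m=1$, their simulations level off at $\sigma^2\approx0.43$. Their companion paper [6] obtains the limit $9/22$, with a Nash equilibrium reached in a fraction $7/11$ of the samples.

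Later work treated other payoff functions [7] and populations containing every possible agent [8]. Maximal efficiency has also been reached by replacing the learning rule [9, 10]. To our knowledge, it was not known for which $N$ and $m$ initial preferences alone can bring the original game to $\sigma^2=1/4$.

In this paper we optimize over all initial preferences. Write $D=2^m$. For large $m$, we show that de Bruijn attractors with $\sigma^2=1/4$ appear sharply at $N=mD/2$, that is, at complexity $D/N=2/m$. The construction uses knowledge of the strategies. The lower bound holds for all preferences at once, so it covers the de Bruijn attractors of every bias distribution.

We also take up two remarks of [5]. There, games with real and random histories behave alike, whereas we find that their thresholds for perfect efficiency are exponentially far apart. It is also observed in [5] that an attractor needs one fickle agent for $m=1$ and two for $m=2$. We show that the minimum is two for every $m\ge2$.

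Section II defines the game and states the results. Section III proves the lower bound, and Sections IV and V give the construction. Sections VI and VII treat random histories and the number of fickle agents. Section VIII discusses the scope of the results.

## II. THE MINORITY GAME

There are $N$ agents, $N$ odd. Agent $i$ holds two strategies $a_{i,+},a_{i,-}\in\{\pm1\}^D$, whose entries are independent fair signs. Put
$$u_i=\tfrac12(a_{i,+}+a_{i,-}),\qquad \xi_i=\tfrac12(a_{i,+}-a_{i,-}),\qquad U=\sum_iu_i .$$
Her *initial preference* $h_i\in\mathbb Z+\frac12$ is half the odd bias difference used in [5]. At time $t$ she plays the strategy $s_i(t)=\operatorname{sgn}y_i(t)$, where
$$y_i(t)=h_i+\xi_i\cdot k(t),\qquad A(t)=U+\sum_is_i(t)\xi_i,$$
$$w_t=-\operatorname{sgn}A^{\mu_t}(t),\qquad k(t+1)=k(t)+w_te_{\mu_t},\qquad k(0)=0 .$$
Here $w_t$ is the winning decision, and the history $\mu_t$ is the word formed by the last $m$ winning decisions. In the *exogenous* game, the $\mu_t$ are instead independent uniform signals. The *margin* is $M(t)=|A^{\mu_t}(t)|$, and a step is *perfect* if $M(t)=1$.

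A *de Bruijn cycle* is a sequence of winning decisions of period $T=2D$ in which every history is followed once by each decision. Along it, $k(t)$ is periodic and each of its components takes two adjacent values. A *de Bruijn attractor* is an orbit of the game that follows such a cycle; no stability is implied. On a periodic orbit, an agent is *fickle* if she switches strategies and *frozen* otherwise.

The variance $\sigma^2$ is one quarter of the variance of $A^{\mu_t}(t)$ over a period. On a de Bruijn attractor, $w_t$ has mean 0 and variance 1, so the Cauchy–Schwarz inequality gives
$$\sigma^2\ge\tfrac14\langle M\rangle^2\ge\tfrac14 .\tag{1}$$
Equality holds throughout when all steps are perfect.

We write "whp" for "with probability tending to 1 over the strategies as $m\to\infty$". Fix $0<\varepsilon<\frac12$.

**Theorem 1.**

(a) *Perfect regime.* If $N\ge(\frac12+\varepsilon)mD$, then whp there are an initial history and preferences with $|h_i|\le D+\frac12$ such that the game follows a de Bruijn cycle from $t=0$ and every step is perfect.

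(b) *Frustrated regime.* If $m^2\le N\le(\frac12-\varepsilon)mD$, then whp, for all initial conditions, every de Bruijn attractor has
$$\sigma^2\ge\left(\frac{\varepsilon m}{128\log_2m}\right)^2 .$$

**Theorem 2.** Consider the exogenous game.

(a) If $N\ge(1+\varepsilon)2^D\ln D$, then whp some preferences make every step perfect for every sequence of signals.

(b) If $N/D\to\infty$ and $N\le(1-\varepsilon)2^D\ln D$, then whp, for every choice of preferences, almost surely infinitely many steps are not perfect.

**Theorem 3.** Fix $m\ge2$, with real histories.

(a) For any strategies and preferences, an orbit on which $(\mu_t,k(t))$ is periodic has at least two fickle agents.

(b) With probability tending to 1 as $N\to\infty$, each de Bruijn cycle is followed, under suitable initial conditions, with all steps perfect and exactly two fickle agents.

The proofs start from a relation between margins and switches.

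**Lemma 1.** Let $f(t)$ be the number of agents with $s_i(t+1)\ne s_i(t)$, and let $F(t)=\sum_i|y_i(t)|+U\cdot k(t)$. Then
$$F(t+1)-F(t)=f(t)-M(t).$$
In particular, $\langle f\rangle=\langle M\rangle$ when $k(t)$ is periodic.

*Proof.* The preference $y_i$ changes by $w_t\xi_i^{\mu_t}$. If agent $i$ does not switch, $|y_i|$ changes by $s_iw_t\xi_i^{\mu_t}$. If she switches, that quantity equals $-1$, while $|y_i|$ stays at $\frac12$. Summing gives $F(t+1)-F(t)=w_tA^{\mu_t}(t)+f(t)$. ∎

For a fixed de Bruijn cycle and one agent, define the walk $Y(t)=\xi\cdot k(t)$, with steps $X_t=w_t\xi^{\mu_t}$. She switches when $Y$ crosses the half-integer level $-h$. Relative to any base time $t$,
$$Y(r)-Y(t)=\eta(B_r):=\sum_{\mu\in B_r}\eta_\mu .\tag{2}$$
Here $B_r$ is the set of histories visited exactly once on either arc between $t$ and $r$, and $\eta_\mu$ is the step at the first visit to $\mu$ from time $t$ on. The $\eta_\mu$ are independent, with values $-1,0,1$ and probabilities $\frac14,\frac12,\frac14$.

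Let $S_j$ be the random walk with independent steps of this law. The reflection principle and the central limit theorem give the standard bounds
$$P\big(\max_{j\le n}S_j\le H\big)\le\frac{C(H+1)}{\sqrt{n+1}}\qquad(H\ge0),\tag{3}$$
$$P(S_j\le-1,\ 1\le j\le n)\ge\frac c{\sqrt n},\qquad P(S_j\le-\sqrt v,\ v\le j\le n)\ge c\sqrt{\frac vn}\quad(1\le v\le n).\tag{4}$$
In Sections III to VI, $m$ is large. The letters $c,C$ denote positive constants, which may depend on fixed parameters such as $\varepsilon$.

## III. THE FRUSTRATED REGIME

By Lemma 1, small margins allow few switches. We show that few levels of $Y$ are crossed only a few times, so that a typical agent has essentially two options. The argument is related to Peres's estimate for points of increase of random walks [11]. Here it must work for the dependent steps of an arbitrary de Bruijn cycle.

**Lemma 2.** Take an arc of $\ell$ steps, $1\le\ell\le D$, that starts or ends at $t$, and let $H\ge0$. The probability that $Y(r)-Y(t)\le H$ throughout the arc is at most $C(H+1)\sqrt{m/\ell}$. The same holds for $-Y$.

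*Proof.* Let $B$ be the set of histories visited exactly once on the arc. We first bound $|B|$ from below.

View the $T$ steps of the cycle as the words of length $m+1$, that is, as the edges of the de Bruijn graph. Concatenating two independent uniform words gives a path from one edge to the other through $m+1$ histories, each uniformly distributed. With probability $(\ell/T)(1-\ell/T)\ge\ell/(4D)$, the first edge is in the arc and the last is not. In that case one of these histories is entered by an edge of the arc and left by an edge outside it. Such a history belongs to $B$ or is the end of the arc. Hence
$$|B|+1\ge\frac{\ell}{4(m+1)} .$$

The sets $B_r$ along the arc include one of each size $1,\dots,|B|$. Keep only the constraints $\eta(B_r)\le H$ for these sets, and number the histories. For a pair $\mu<\nu$, replace $\nu$ by $\mu$ in every set that contains $\nu$ but not $\mu$.

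Given the other variables, the old event is either empty or of the form
$$\{\eta_\mu\le a,\ \eta_\nu\le b,\ \eta_\mu+\eta_\nu\le d\},$$
where infinite bounds are allowed. It becomes $\{\eta_\mu\le\min(a,b),\ \eta_\mu+\eta_\nu\le d\}$. This contains either the old event or its image under the exchange of $\eta_\mu$ and $\eta_\nu$, so the probability does not decrease. Repeating the operation turns every set into an initial segment, and (3) applies. ∎

A *ladder* of size $K$ consists of a time interval $I\subset[0,T]$ and levels $v_1<\dots<v_K$ with two properties. First, $Y$ starts $I$ below $v_1$ and ends it above $v_K$. Second, within $I$, all crossings of $v_j$ precede all crossings of $v_{j+1}$. Ladders of $-Y$ also count as ladders.

**Lemma 3.** For each de Bruijn cycle, a ladder of size $m^7$ exists with probability at most $D^{-2}$.

*Proof.* By Hoeffding's inequality, outside an event of probability $CT^2e^{-m^2/2}$ we have
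$$|Y(r)-Y(t)|\le m\sqrt{|r-t|}\quad\text{for all }r,t.\tag{5}$$

Let $g\le T$ be a power of two, and put $H=2m\sqrt g$. Call a sequence $t_0<\dots<t_m$ of multiples of $g$ in $[0,T]$ *rising* if
$$Y(t_{j-1})-H\le Y(r)\le Y(t_j)+H\quad\text{for all }j\text{ and all }r\in[t_{j-1},t_j].$$
Retain the first inequality only on the first half of each interval, and the second only on the second half. The resulting events are increasing in disjoint sets of steps.

The steps form independent pairs $(X,-X)$, so they are negatively associated [12]. Thus the probability of the intersection is at most the product of the probabilities. By Lemma 2, an interval of length $G$ contributes at most $Cm^3g/G$, and the sum of this over multiples $G\le T$ of $g$ is at most $Cm^4$. The expected number of rising sequences, over all $g$, is therefore at most
$$(m+2)(T+1)(Cm^4)^m .$$

Now suppose that (5) holds and that $Y$ has a ladder of size $m^7$. Let $[p_j,q_j]$ be the shortest interval containing the steps in $I$ that cross $v_j$. These intervals have disjoint interiors. Within $I$, we have $Y\le Y(p_j)$ before $p_j$ and $Y\ge Y(q_j)$ after $q_j$.

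For some $g$, at least $m^7/(m+2)$ of the intervals have length in $(g/2,g]$. Round their left ends down to multiples of $g$. Each multiple arises at most twice, so after discarding the first we have at least $m^6/3$ distinct points of $I$. By (5), each such point $t$ satisfies $Y\le Y(t)+H$ before it and $Y\ge Y(t)-H$ after it, within $I$.

Any $m+1$ of these points form a rising sequence, so there are at least $(m^5/4)^m$ rising sequences. By Markov's inequality, this has probability at most $(C/m)^m$. The same argument applies to $-Y$. ∎

**Lemma 4.** Suppose there is no ladder of size $K$. Then, in any time interval contained in $[0,T]$, fewer than $K^r$ levels are crossed between 1 and $r$ times.

*Proof.* We use induction on $r$, the case $r=0$ being trivial. Suppose $v_1<\dots<v_{K^r}$ are such levels. Shrink the interval so that it runs between a minimum and a maximum of $Y$. By symmetry, assume that the minimum comes first.

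Put $d=K^{r-1}$. The levels $v_d,v_{2d},\dots,v_{Kd}$ do not form a ladder. So for some $j$ there are times $t<t'$ with $Y(t)>v_{(j+1)d}$ and $Y(t')<v_{jd}$. The $d+1$ levels $v_{jd},\dots,v_{(j+1)d}$ are all crossed before $t$, and again in $[t,t']$. Hence they are crossed between 1 and $r-1$ times in $[t,t']$, contrary to the induction hypothesis. ∎

*Proof of Theorem 1(b).* A transient can be absorbed into the initial preferences, so we may assume that the cycle starts at $t=0$. There are at most $4^D$ cycles with a marked start. Fix one.

For agent $i$, let $\Phi_i$ be the sum of $m^{-8r}$ over the levels crossed by her walk, where $r$ is the number of crossings of the level in a period. Lemmas 3 and 4 give
$$E\Phi_i\le\sum_{r\ge1}m^{-r}+TD^{-2}\le 2/m .$$

Put $\bar M=\varepsilon m/(64\log_2m)$. Let $\Pi$ be the number of arrays $(s_i(t))$ that some preferences produce along the cycle with at most $\bar MT$ switches per period. This number depends only on the $\xi_i$. Each agent has two frozen options, and one further option for each level crossed. Hence $\Pi\le(T+2)^N$, and also $\Pi\le m^{8\bar MT}\prod_i(2+\Phi_i)$. By independence,
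$$E\Pi\le2^{\varepsilon mD/4}(2+2/m)^N .\tag{6}$$

Suppose that an attractor on this cycle has $\langle M\rangle\le\bar M$. By Lemma 1, its array is counted by $\Pi$. Its margins at the first visits to the $D$ histories are positive integers with sum at most $2\bar MD$, which leaves at most $(2e\bar M)^D$ possibilities. Given the $\xi_i$, the array and these margins determine $U$.

Since $N\ge m^2$, whp every history $\mu$ has at least $N/3$ agents with $\xi_i^\mu=0$. Given such $\xi_i$, the components of $U$ are independent sums of at least $N/3$ fair signs. Each value of $U$ then has probability at most $(C/\sqrt N)^D$. Summing over the cycles, an attractor with $\langle M\rangle\le\bar M$ exists with probability at most
$$o(1)+(C\bar M/\sqrt N)^D\max_{\text{cycles}}E\Pi .$$

If $N\le D^{1-\varepsilon}$, then $\Pi\le2^D$ and $\bar M/\sqrt N\to0$, so this tends to zero. Otherwise, by (6), the binary logarithm of the last term is at most
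$$\Big(-\frac{1-\varepsilon}2+\frac\varepsilon4+\frac12-\varepsilon+o(1)\Big)mD=\Big(-\frac\varepsilon4+o(1)\Big)mD .$$
The result follows from (1). ∎

## IV. THE PERFECT REGIME: FICKLE AGENTS

In a perfect attractor, $A^\mu$ changes by exactly 2 between the two visits to $\mu$. We produce these changes with an arbitrarily small fraction of the population, by placing the switching levels near the maxima of the walks. This requires a cycle on which the maximum is reasonably likely to fall at any given time.

A primitive linear shift register [13] identifies the histories with the field $\mathbb F_D$. The two constant words become 0 and 1, and the successors of $x$ are $\omega x$ and $\omega(x+1)+1$, where $\omega$ generates $\mathbb F_D^*$. Call the histories 0 and 1 *exceptional*, and the others *ordinary*.

Start from an ordinary history $x_0$. Go once around the cycle of $x\mapsto\omega x$, inserting the loop at 1. Then go once around the cycle of $x\mapsto\omega(x+1)+1$, inserting the loop at 0. The result is a de Bruijn cycle, and each half of it visits every ordinary history exactly once. The two times at which the halves meet are the *junctions*. Deleting the four steps taken from exceptional histories gives the *reduced cycle*, on which (2) still holds.

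**Lemma 5.** For a suitable $x_0$, every arc of $\ell\le D-2$ steps in the reduced cycle visits at least $\ell/3$ histories exactly once.

*Proof.* Only arcs that cross a junction have repetitions. We must show that at most $\ell/3$ histories occur on both sides of the junction.

These histories are the $x\ne0,1$ with $\log_\omega x\in I$ and $\log_\omega(x+1)\in I'$, for two cyclic intervals with $|I|+|I'|\le\ell+2$. Expand the indicators of the intervals in multiplicative characters. Each expansion has coefficients of total modulus $O(m)$. The Jacobi sums $\sum_{x\ne0,1}\chi(x)\psi(x+1)$ have modulus at most $\sqrt D$ unless both characters are trivial [14]. The count is therefore
$$|I||I'|/D+O(m^2\sqrt D)\le\ell/4+O(m^2\sqrt D).$$
This suffices for $\ell>D^{3/4}$, for every $x_0$.

For shorter arcs, a repetition requires
$$\omega^{-a}x_0=\omega^b(x_0+1)+1\quad\text{or}\quad\omega^{-a}(x_0+1)+1=\omega^bx_0,$$
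with $1\le a\le\ell$ and $0\le b<\ell$. Let $Z_\ell$ be the number of these equations that hold. When $0<a+b<D-1$, each equation has at most one solution $x_0$. So for uniform $x_0$ and $g\le2D^{3/4}$, Markov's inequality gives $P(Z_g>g/6)\le12g/(D-2)$. The sum of these probabilities over powers of two $g\le2D^{3/4}$ is $o(1)$. Hence some $x_0$ has $Z_\ell\le\ell/3$ for all $\ell\le D^{3/4}$. ∎

Fix this cycle. We use Harris's inequality [15]: decreasing events in independent variables are positively correlated.

**Lemma 6.** Let $t$ be a position in the reduced cycle. Let $L\ge1$ be an integer such that every junction other than $t$ is at least $L^2$ steps from $t$. Then, with probability at least $c/D$, the walk on the reduced cycle satisfies
$$Y(r)\le Y(t)-1\ \text{ for all }r\ne t,\qquad Y(r)\le Y(t)-L\ \text{ whenever }\operatorname{dist}(r,t)\ge L^2 .$$
The constant $c$ is absolute.

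*Proof.* All events below are decreasing in the variables $\eta_\mu$ of (2), so lower bounds on their probabilities can be multiplied. It suffices to obtain $c/\sqrt D$ for the forward arcs of lengths $\ell\le D-2$, since the backward arcs are treated in the same way. Write $B_\ell$ for the corresponding sets, and let $d\ge L^2$ be the number of steps to the next junction.

*Range $\ell\le d$.* The steps are independent. By (4), the conditions hold with probability at least $(c/L)(cL/\sqrt d)\ge c'/\sqrt d$.

*Range $d<\ell\le6d$.* We claim that $\eta(B_\ell)\le-L$ throughout, with probability bounded below. If $d$ is bounded, set all the relevant $\eta_\mu$ to $-1$ and use $|B_\ell|\ge\lceil\ell/3\rceil\ge L$.

If $d$ is large, divide the range into at most 30 blocks, each spanning at most $d/6$ steps. Within a block, Lemma 5 shows that $B_\ell$ consists of a fixed set of size at least $d/6$, a decreasing set and an increasing set. The last two have size at most $d/6$, and the three use disjoint variables. The sum over the fixed set is at most $-3\sqrt d$ with probability at least $c$. By Kolmogorov's inequality, each of the other two sums stays at most $\sqrt d$ with probability at least $1/2$. Since $L\le\sqrt d$, the claim follows.

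*Range $\ell>6d$, if it is nonempty.* Now $B_\ell$ consists of a decreasing subset of the first $d$ histories, and an increasing set of more than $4d$ other histories. The sum over the former stays at most $\sqrt d$ with probability at least $1/2$. By (4), the sum over the latter stays at most $-2\sqrt d$ with probability at least $c\sqrt{d/D}$.

The product of the bounds is at least $c/\sqrt D$. ∎

For an ordinary history $\mu$, let $t_\mu$ be its visit in the first half of the full cycle. For an exceptional history, let $t_\mu$ be the second of its two consecutive visits. Define the *trace* of an agent by $\tau(t)=-X_t\mathbf 1[s(t)=+]$. Her decision at time $t$ is then
$$a_-^{\mu_t}-2w_t\tau(t).\tag{7}$$

**Proposition 1.** Fix $\delta>0$. Whp, a pool of $2\lceil\delta mD\rceil$ agents can be given preferences with $|h_i|\le D+\frac12$ such that $\sum_i\tau_i(t)$ equals 1 at every time $t_\mu$ and 0 at all other times.

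*Proof.* Call an agent a *$\mu$-agent* if her trace for $h=\frac12-\max Y$ is the indicator of $t_\mu$. These events are disjoint for distinct $\mu$. Each has probability at least $c/D$, by Lemma 6 with $L=1$:

- For ordinary $\mu$, require $\xi^0=\xi^1=0$ and a unique maximum of the reduced walk at $t_\mu$.
- For exceptional $\mu$, require that maximum at the place where the two visits to $\mu$ were deleted. Require also that $X_{t_\mu}=-1$ and that the other exceptional entry of $\xi$ vanish.

Call the time $t_\mu$ *deficient* if the first half of the pool contains fewer than two $\mu$-agents. For any $j$ given histories, let $Z$ be the total number of their $\mu$-agents in this half. All $j$ times are deficient with probability at most
$$2^jE2^{-Z}\le2^je^{-c\delta mj/2}\le D^{-\kappa j},$$
for some constant $\kappa>0$.

Fix an integer $J>2/\kappa$, and put $L_i=m^{3^i}$ for $0\le i\le J$. By union bounds, whp no deficient time is within $L_J$ of a junction or an exceptional step, and no interval of length $JL_J$ contains $J$ deficient times.

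Cut the list of deficient times at all gaps longer than $L_J$. Each piece has fewer than $J$ points, so some range $(L_i,L_{i+1}]$ with $i<J$ contains none of its gaps. Cut that piece again at its gaps longer than $L_{i+1}$. This yields clusters $\Lambda$, each with an index $i$. A cluster has fewer than $J$ points, has diameter at most $JL_i$, and is more than $L_i^3$ away from all other deficient times.

For one cluster, put $L=2JL_i$, and let $t$ be any of the $L_i$ times just before $\Lambda$. Then $\Lambda\subset[t,t+L)$. Require the event of Lemma 6, together with $\xi^0=\xi^1=0$ and $X_r=-1$ for all $r\in\Lambda$. By Harris's inequality, this has probability at least $c4^{-J}/D$. With $h=L-\frac12-Y(t)$, such an agent has trace 1 on $\Lambda$, and trace 0 at distance $L^2$ or more from $t$.

These events are disjoint for distinct $t$, because the maximum is unique. So an agent serves $\Lambda$ with probability at least $cm/D$, and no agent serves two clusters. The second half of the pool contains an agent for every cluster, except with probability at most $De^{-cm^2}$.

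Select one agent for each cluster. Her trace is supported within $2L^2<L_i^3/3$ of the cluster. These supports are therefore disjoint, and they consist of times $t_\mu$ with $\mu$ ordinary. The total trace is 1 at the deficient times, lies in $\{-1,0,1\}$ at the other times $t_\mu$, and vanishes elsewhere.

At each time $t_\mu$ that is not deficient, add two, one or no $\mu$-agents to make the total 1. Give all unused agents $h=-D-\frac12$, so that their traces vanish. ∎

## V. THE PERFECT REGIME: FROZEN AGENTS

The remaining agents must produce a prescribed sum exactly, for all histories at once.

**Proposition 2.** Fix $\gamma>\frac12$, and take $n\ge\gamma mD$ agents. Let $z\in\mathbb Z^D$ be independent of their strategies, with $z^\mu\equiv n\pmod2$ and $\|z\|_2/n\to0$ in probability. Then whp there are signs $s_i$ with $\sum_ia_{i,s_i}=z$.

This is a discrepancy problem. Bounded discrepancy with $O(D\log D)$ random columns and zero target was proved in [16, 17], and [18] finds sharp thresholds for other random integer programs. We need the exact constant and a nonzero target. We first make the target small, and then add the equations one at a time, following the method of Perkins and Xu [19].

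**Lemma 7.** If $n/D\to\infty$, then whp $\sum_{i\le n}|\xi_i\cdot v|\ge n\|v\|_2/4$ for all $v\in\mathbb R^D$.

*Proof.* For a unit vector $v$, the variable $\xi\cdot v$ has second moment $1/2$ and fourth moment at most $3/4$. Hence $E|\xi\cdot v|\ge1/\sqrt6>1/4$. By symmetrization and contraction [20],
$$E\sup_{\|v\|_2=1}\Big|\sum_i\big(|\xi_i\cdot v|-E|\xi_i\cdot v|\big)\Big|\le4E\Big\|\sum_i\xi_i\Big\|_2\le4\sqrt{nD}=o(n).\qquad∎$$

**Lemma 8.** Fix $\gamma>\frac12$ and $K$, and let $n=\lceil\gamma mD\rceil$. Let $\xi^1,\dots,\xi^D\in\{0,\pm1\}^n$ be independent, with $\xi^\mu$ uniform among the vectors having $d_\mu\in[n/3,2n/3]$ nonzero entries. Let $b_\mu\equiv d_\mu\pmod2$ and $|b_\mu|\le K\sqrt D$. Then whp, uniformly in these data, some $s\in\{\pm1\}^n$ satisfies $\xi^\mu\cdot s=b_\mu$ for all $\mu$.

*Proof.* In the first two steps we treat one row and omit the index $\mu$. Its support is $J$. The probability $p=P(\xi\cdot s=b)$ does not depend on $s$ and is of order $n^{-1/2}$.

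*Step 1: two solutions.* Fix $\beta<1$. Let $s,s'$ have overlap $q=s\cdot s'/n$ with $|q|\le\beta$, and let $V$ be the number of their disagreements in $J$.

Match $(1-|q|)n/2$ positions of agreement with as many positions of disagreement. By concentration for sampling without replacement, the number $W$ of pairs split by $J$ is at least $cn$, except with probability $e^{-cn}$. Given everything except which member of each split pair lies in $J$, the variable $V$ is a constant plus a $\mathrm{Bin}(W,\frac12)$ variable. Thus
$$|E(\cos2\theta)^V|\le e^{-cn}+|\cos\theta|^{cn}.\tag{8}$$
In particular, $V$ is even with probability $\frac12+O(e^{-cn})$. Also $|V-d(1-q)/2|\le n^{2/3}$, except with probability $e^{-cn^{1/3}}$.

Both vectors satisfy the equation exactly when the terms $\xi_is_i$ sum to 0 over the disagreements and to $b$ over the agreements. Stirling's formula gives
$$R(q):=\frac{P(\xi\cdot s=\xi\cdot s'=b)}{p^2}=\frac{1}{\sqrt{1-q^2}}\exp\Big(\frac{b^2}d\,\frac q{1+q}\Big)+O(n^{-1/3}).$$
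Since $b^2/d=O(1/m)$, it follows that
$$R(q)\le\exp\big(C(q^2+m^{-2})\big)\qquad(|q|\le\beta).\tag{9}$$
For every $q$ we also have $R(q)\le1/p\le C\sqrt n$.

*Step 2: one more equation.* Put $q_0=m^{-5/4}$. Call a nonempty set $\mathcal S\subset\{\pm1\}^n$ *spread* if at most a fraction $e^{-n^{3/4}}$ of its ordered pairs have $|q|>q_0$. Let $p(1+\Delta)$ be the fraction of a fixed spread set that satisfies the random equation. We claim that
$$E\Delta=0,\qquad E\Delta^2\le Cm^{-2},\qquad P(|\Delta|>\tfrac12)\le D^{-2}.\tag{10}$$
The first statement is immediate. The second follows by averaging $R(q)$ over pairs.

For the third, let $\phi(\theta)$ be the average of $e^{\mathrm i\theta\xi\cdot s}$ over $\mathcal S$. Since $\xi\cdot s-b$ is even,
$$p\Delta=\frac1\pi\int_{-\pi/2}^{\pi/2}e^{-\mathrm ib\theta}\big(\phi(\theta)-\cos^d\theta\big)\,d\theta .$$

Consider first $|\theta|\ge n^{-1/3}$. The quantity $E|\phi(\theta)|^2$ is the average of $E(\cos2\theta)^V$ over pairs, so it is at most $e^{-cn^{1/3}}$ by (8). The same bound holds for $\cos^d\theta$. This range therefore contributes at most $p/4$ in modulus, except with probability $e^{-cn^{1/3}}$.

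Now let $|\theta|<n^{-1/3}$. By the inequalities of Hoeffding and Markov, except with probability $2e^{\sqrt n-n^{3/4}}$ over $J$, all but a fraction $e^{-\sqrt n}$ of the pairs satisfy $\sum_Js_is'_i\le2q_0d$. Fix such a $J$, and write
$$\phi(\theta)=\cos^d\theta\;G_{\tan\theta},\qquad G_y=\operatorname*{avg}_{s\in\mathcal S}\prod_{i\in J}(1+\mathrm iy\xi_is_i).$$
Bonami's inequality [21] states that multiplying the degree-$j$ part of a function of fair signs by $m^{-j/2}$ is a contraction from $L^2$ to $L^m$. For $y=\tan\theta$ we have $my^2\le2m\theta^2<1$, and so
$$\|G_y-1\|_m^2\le\|G_{y\sqrt m}-1\|_2^2=\operatorname*{avg}_{s,s'}\prod_{i\in J}(1+my^2s_is_i')-1\le e^{4mq_0d\theta^2}-1+e^{-\sqrt n/2}.$$
The contribution of this range thus has $L^m$ norm at most
$$\int_{\mathbb R}e^{-d\theta^2/2}\big(e^{4mq_0d\theta^2}-1\big)^{1/2}d\theta+e^{-\sqrt n/4}.$$
This is $o(d^{-1/2})$, because $mq_0\to0$. For large $m$ it is below $p/32$, so the contribution exceeds $p/4$ with probability at most $8^{-m}=D^{-3}$. This proves (10).

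*Step 3: all the equations.* Let $\mathcal S_j$ be the solution set of the first $j$ equations, and put $Z_j=|\mathcal S_j|/E|\mathcal S_j|$. Let $Q_j$ be the number of its ordered pairs with $|q|>q_0$, divided by $(E|\mathcal S_j|)^2$.

Choose $\beta$ so close to 1 that two uniform sign vectors have $|q|>\beta$ with probability at most $2^{-\gamma_1mD}$, for some $\gamma_1>\frac12$. Step 1 gives
$$EQ_j\le2^{-\gamma_1mD}(C\sqrt n)^D+\sum_{q_0<|q|\le\beta}e^{-nq^2/2+CD(q^2+m^{-2})}\le e^{-cDm^{-3/2}} .$$
Hence, with a smaller $c$, whp $Q_j\le e^{-cDm^{-3/2}}$ for all $0\le j\le D$.

Let $j_*$ be the first index at which $\mathcal S_j$ is not spread, or $\infty$ if there is none. Put $\Delta_j=Z_j/Z_{j-1}-1$ for $j\le j_*$, and $\Delta_j=0$ afterwards. These are martingale differences that satisfy (10) conditionally. By a union bound and the inequalities of Kolmogorov and Markov, whp
$$\max_j|\Delta_j|\le\tfrac12,\qquad\max_j\Big|\sum_{l\le j}\Delta_l\Big|\le Dm^{-7/4},\qquad\sum_j\Delta_j^2\le Dm^{-7/4}.$$

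Take $j=\min(j_*,D)$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, we get $\ln Z_j\ge-2Dm^{-7/4}$. So $\mathcal S_j$ is nonempty and $Q_j/Z_j^2\le e^{-n^{3/4}}$, which means that $\mathcal S_j$ is spread. Therefore $j_*=\infty$, and $\mathcal S_D$ is nonempty. ∎

*Proof of Proposition 2.* Choose $\frac12<\gamma'<\gamma$, and reserve $\lceil\gamma'mD\rceil$ agents. At least $cn$ agents are left. The sum $U$ of the $u_i$ over all $n$ agents has $E\|U\|_2^2=nD/2$, so whp $\|z-U\|_2=o(n)$. By Lemma 7 and convex separation, whp
$$z-U=\sum_ix_i\xi_i\quad\text{for some }x_i\in[-1,1],$$
where the sum runs over the unreserved agents.

The rounding theorem of [22, 23] states that, for any vectors $\xi_i\in[-1,1]^D$ and any $x_i\in[-1,1]$, there are signs with $\|\sum_i(s_i-x_i)\xi_i\|_\infty\le K\sqrt D$, where $K$ is absolute. With these signs, the residual $b=z-U-\sum_is_i\xi_i$ satisfies $\|b\|_\infty\le K\sqrt D$.

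Let $d_\mu$ be the number of reserved agents with $\xi_i^\mu\ne0$. Then $b_\mu\equiv d_\mu\pmod2$, and whp every $d_\mu$ lies between one third and two thirds of the number reserved. Given $z$, $U$, the $d_\mu$ and the unreserved strategies, the reserved rows have the law in Lemma 8. That lemma supplies the remaining signs. ∎

*Proof of Theorem 1(a).* Apply Proposition 1 with $\delta=\varepsilon/5$. Apply Proposition 2 to the other agents, with
$$z^\mu=w_{t_\mu}-\sum_{i\in\text{pool}}a_{i,-}^\mu .$$
The parity is correct because $N$ is odd, and $E\|z\|_2^2=O(mD^2)$. Freeze these agents by setting $h_i=s_i(D+\frac12)$.

Along the cycle, (7) shows that at a visit to $\mu$,
$$A^\mu(t)=w_{t_\mu}-2w_t\mathbf 1[t=t_\mu].$$
This equals $-w_t$ at both visits. By induction on $t$, the game follows the cycle, and every step is perfect. ∎

## VI. THE EXOGENOUS GAME

The construction above controls $A^\mu$ only at the times when $\mu$ occurs. With random signals, all components must be controlled at all times. Call an agent a *specialist* for $\mu$ if $\xi_i=\pm e_\mu$, an event of probability $2^{-D}$. By the usual coupon collector bounds, whp every signal has a specialist if $N\ge(1+\varepsilon)2^D\ln D$, and some signal has none if $N\le(1-\varepsilon)2^D\ln D$.

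*Proof of Theorem 2(a).* Among the first $\lceil(1+\varepsilon/2)2^D\ln D\rceil$ agents, choose one specialist for each signal, and give her $h_i=\frac12$. Freeze the rest of this group on the strategy $-$. By Proposition 2, the remaining agents can be frozen so that $A=\sum s_i\xi_i$, where the sum runs over the chosen specialists.

At each step the margin is 1, and the specialist for the current signal loses and switches. Thus $|k_\mu|\le1$ at all times, and preferences $\pm(D+\frac12)$ keep the other agents frozen. ∎

*Proof of Theorem 2(b).* Whp the conclusion of Lemma 7 holds, $\|U\|_2\le N/4$, and some signal has no specialist. Fix such strategies and any preferences. Then the $\xi_i$ span $\mathbb R^D$, and $F(t)\ge-\sum_i|h_i|$.

Call a state *safe* if the next two steps are perfect for every pair of signals. From an unsafe state, an imperfect step follows within two steps with probability at least $D^{-2}$. By the conditional Borel–Cantelli lemma, a run with finitely many imperfect steps is almost surely safe from some time on. Consider such a run from that time.

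In a safe state and in each of its successors, $A\in\{\pm1\}^D$. Each switch changes $A^{\mu_t}$ by $2w_t$. So no signal can make two agents switch from a safe state.

Call an agent with $\xi_i\ne0$ *poised* if $|y_i|=\frac12$ and $s_i\xi_i=A$ on the support of $\xi_i$. An agent who switches changes $A$ by $-2s_i\xi_i$, so she is poised both before and after the switch. A poised agent switches on every signal in her support. Hence poised agents have disjoint supports, and a poised agent remains poised. The set of poised agents is therefore eventually constant.

By Lemma 1, a signal outside their supports then lowers $F$ by 1, and any other signal leaves $F$ unchanged. Since $F$ is bounded below, their supports almost surely partition the signals. From then on $A=\sum_{\text{poised}}s_i\xi_i$, and no other agent switches. It remains to show that this has probability zero, starting from any given time and state.

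Some signal has no specialist, so one of the supports contains two signals $\mu\ne\nu$. The word $\mu\nu$ restores the signs of the poised agents, and displaces $k$ by a nonzero vector orthogonal to their $\xi_i$. Some other agent $l$ has $\xi_l$ not orthogonal to this vector.

Run the dynamics with $A=\sum_{\text{poised}}s_i\xi_i$, and observe $y_l$ at the successive returns of the poised signs to their starting values. This is a random walk with independent, identically distributed increments, and the word $\mu\nu$ shows that they are not always zero. In a return word, each support is visited an even number of times, so reversing the word negates the displacement of $k$. The increments are therefore symmetric. Almost surely $y_l$ changes sign, and agent $l$ switches. ∎

## VII. THE NUMBER OF FICKLE AGENTS

*Proof of Theorem 3(a).* Since $k$ is periodic, every history visited is followed by both decisions. So all histories are visited, and each $A^\mu$ takes both signs. In particular, some agent is fickle.

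Suppose she is the only one, with vector $\xi$ and state $s$. Then $A^\mu$ takes two odd values of opposite signs that differ by 2, so $A^\mu=s\xi^\mu$. All margins equal 1, and by Lemma 1 she switches at every step.

The orbit is thus generated by $(\mu,s)\mapsto(P_s\mu,-s)$, where $P_s$ appends the decision $-s\xi^\mu$ to the history. It passes through all $2D$ pairs $(\mu,s)$. Hence $P_+$ and $P_-$ are permutations, and $P_-P_+$ is a cycle of length $D$, which is an odd permutation.

On the other hand, $P_-=\iota P_+$, where $\iota$ reverses the last decision of a history. The permutation $\iota$ is a product of $D/2$ transpositions, so it is even for $m\ge2$. Then $P_-P_+$ is even, a contradiction. ∎

*Proof of Theorem 3(b).* Fix the cycle. Join two histories by an edge if their visits alternate around the cycle. By a theorem of Gallai [24], the vertices of any finite graph can be divided into two sets, each inducing a subgraph with all degrees even. Let $V_1,V_2$ be such a division.

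For $j=1,2$, list the times $t\ge0$ with $\mu_t\in V_j$, and label them alternately by $\zeta_t=+1,-1,\dots$. Since the degrees are even, an even number of listed times lies between two successive visits to any $\mu\in V_j$. These visits have opposite labels, and they also have opposite winning decisions. We may therefore define
$$\xi_j^{\mu_t}=-\zeta_tw_t\ \text{ for }\mu_t\in V_j,\qquad\xi_j^\mu=0\ \text{ for }\mu\notin V_j .$$
An agent with this vector and $h=\frac12$ has $y=\zeta_t/2$ at every listed time, and contributes $s\xi_j^{\mu_t}=-w_t$.

With probability tending to 1, every pair of strategies is held by at least $cN$ agents, and all components of $\sum_ia_{i,-}$ are $o(N)$. Choose two agents with vectors $\xi_1$ and $\xi_2$. Freeze the others so that their decisions sum to $-u_1-u_2$. This is possible because the parity is correct and each specialist can adjust one component by 2, with both signs available.

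Then $A^{\mu_t}(t)=-w_t$ at every step, and at most two agents are fickle. By (a), exactly two are. ∎

For example, take $m=2$ and the sequence of histories $0,1,3,3,2,1,2,0$ from [5]. Only the visits to 1 and 2 alternate, so one may choose $V_1=\{0,1,3\}$ and $V_2=\{2\}$.

## VIII. DISCUSSIONS

Above $N=mD/2$, the residual variance and the long transient found in [5] are costs of drawing the preferences at random. The same strategies and the same learning rule admit a run in which every step is a Nash equilibrium of the one-shot game. The bias differences required are at most $2D+1$, so they lie in the support of the binomial distribution of [5] once its parameter $R$ is at least $2D+1$.

The constant $1/2$ has a simple interpretation. Fixing one component of $A$ exactly takes about $\frac12\log_2N\approx m/2$ bits, and there are $D$ components. A preference has many possible values, but Lemmas 1, 3 and 4 show that at small margins it supplies only about one bit per agent.

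Several questions remain. Theorem 1 is asymptotic, and its proof gives no efficient algorithm for finding the preferences. Its lower bound covers the de Bruijn attractors of period $2D$ analysed in [5]; we do not know whether other orbits can be perfect with substantially fewer agents. Theorem 2(b) shows that imperfect steps recur, but does not bound their frequency.
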